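# Learning and Tracking the Moving Center of Mass of a Quadrotor Without a Cargo Model: Optimal Horizontal Accuracy and Fundamental Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a quadrotor whose center of mass (CoM) keeps moving relative to the airframe because its cargo slides, swings or is driven. The cargo is neither modeled nor measured. We assume exact measurements of the airframe, a constant total mass in a known interval, a bounded CoM offset, a smooth reference that needs upward thrust, and an energy inequality that holds for damped and for boundedly driven cargo. Without disturbances, one controller, whose memory and attitude gain grow with time, drives the horizontal position error and the full velocity error of the true CoM to zero at rate $1/t$ from every initial state. It learns the mass and the moving horizontal offset without an excitation condition. With a suitable fixed memory and gain, small disturbances of size $\delta$ cause an error $O(\delta^{1/3})$. For driven cargo at hover, both bounds on the horizontal error are minimax optimal, including their leading constants. The altitude error remains bounded, but for driven cargo no controller with bounded speed and thrust can remove it. For passive damped cargo in undisturbed hover, a vanishing probing motion removes it. Finally, every smooth time-invariant controller that exponentially stabilizes hover is destabilized by some arbitrarily light, damped sliding mass.

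## I. INTRODUCTION

Delivery and manipulation require quadrotors to carry things that move. A battery slips, a parcel swings, or an arm reaches out, and the center of mass (CoM) wanders relative to the point whose position is measured. The CoM is the point that the thrust accelerates and on which geometric control is based [2], yet no sensor reports it.

Adaptive controllers [3] and filters [4] have been designed to estimate the offset. Recently, Thapa and Bai [1] have used integral concurrent learning (ICL) [5] to estimate the mass, a constant planar offset and a diagonal inertia. Their convergence result is local and requires finite excitation. They leave a CoM that moves in flight, and the vertical component of the offset, to future work. Existing treatments of moving cargo use the structure of a particular load, such as an arm [6], a tank [7] or a pendulum [8], or reject its forces as an uncertainty [9]. General methods for time-varying parameters can regulate a measured state without identifying the parameters [10]. This does not suffice here, because the regulated output itself depends on the unknown offset.

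Estimating a moving CoM from external forces and moments is an established idea in biomechanics [11], [12] and humanoid robotics [13]–[15], and our estimator builds on it. In particular, Rotella et al. [14] find that the component of a CoM offset along the contact force is unobservable. These works concern estimation. We know of no earlier global tracking theorem, or matching lower bound, for the true CoM of a quadrotor with unmodeled moving cargo.

The contribution of this paper is to determine how well such a CoM can be tracked. The offset is an arbitrary bounded function of time, but momentum balance determines the path of the CoM from the rotor inputs up to finitely many constants. We learn these constants instead of the offset. Under Assumptions 1 and 2 below, with exact measurements and an unsaturated moment input, we prove the following.

1. Without disturbances, the horizontal position and the velocity of the CoM converge globally to the reference at rate $1/t$. This uses a growing memory and attitude gain. A fixed memory and gain give error $O(\delta^{1/3})$ under small disturbances of size $\delta$ (Theorem 1).
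2. Let the vehicle have mass $m$ and carry driven cargo whose relative angular momentum is at most $B$. At hover, the optimal worst-case horizontal errors are, to leading order,
$$\frac{8B}{mg\,t}\qquad\text{and}\qquad \frac{3^{5/3}}{2}\Big(\frac{B}{mg}\Big)^{2/3}\Big(\frac{\delta}{m}\Big)^{1/3}.$$
Our controller attains both. Neither depends on how far or how fast the CoM moves. The CoM altitude cannot be determined by a flight of bounded speed and thrust (Theorem 2).
3. For passive damped cargo and no disturbance, all three coordinates of the CoM can be learned and brought to a set point (Theorem 3).
4. No smooth time-invariant controller that exponentially stabilizes hover keeps it stable for all passive damped cargo (Theorem 4).

The design uses nested saturations [16] and a quaternion sign reset in the spirit of [17]. The two optimal constants come from Markov's inequality for quadratics and from Matorin's inequality [18], and our integration windows realize a differentiation formula of Stechkin [19]. Theorem 4 is related to slosh instability of rockets [20] and to the necessity of passivity for coupled stability [21].

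Section II formulates the problem and Section III gives the controller. Section IV contains the stability analysis. Sections V and VI treat the limits of accuracy and passive cargo, and Section VII concludes.

## II. Problem Formulation

### A. Kinematics

The inertial axis $e_3$ points down, and $P=I-e_3e_3^T$ is the horizontal projection. The airframe has attitude $R=[b_1,b_2,b_3]$ and body angular velocity $\Omega$, and we put $\omega=R\Omega$. Its geometric center $O$ has position $x_o$ and velocity $v_o$. The CoM of the airframe and cargo together has position $x_m$ and velocity $v_m$. With $\widehat\Omega b=\Omega\times b$,
$$\dot x_o=v_o,\qquad \dot R=R\widehat\Omega,\qquad \rho:=x_m-x_o=R\,r(t).\tag{1}$$
Only $x_o,v_o,R,\Omega$ are measured. All quantities are numerical values in SI units.

### B. Dynamics

The rotors apply the force $F=-fRe_3$ at $O$ and the body moment $M$. Let $m=1/\mu$ be the constant total mass, and let $H$ be the total angular momentum about the CoM, in inertial coordinates. Whatever the cargo does,
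$$m\dot v_m=mge_3+F+d,\tag{2}$$
$$\dot H=RM-\rho\times F+w.\tag{3}$$
The disturbances satisfy $|d|,|w|\le\delta\le1$. For a rigid vehicle $H=RJ\Omega$, and for $\delta=0$ we recover the model of [1].

A *flight* is a collection of signals satisfying (1)–(3), with $x_o,R,r,v_m,H$ locally absolutely continuous and $v_o,\Omega$ locally bounded. Impacts are thus allowed. A flight may have any duration, and our bounds refer to times within it.

### C. Cargo

**Assumption 1.** The mass lies in a known interval $[\underline m,\overline m]\subset(0,\infty)$. There are unknown constants $L,c,\gamma>0$ and a locally bounded function $S(t)$ such that $|r|\le L$, $|H|^2+|\omega|^2\le cS$, and, for all $t_1\le t_2$,
$$S(t_2)-S(t_1)\le\int_{t_1}^{t_2}\big(\omega^T\dot H-\gamma S+c(1+f^2+|\omega|^2)\big)dt.\tag{4}$$

The Appendix verifies (4) for the following two classes, in both of which $|r|\le L$.

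*Driven cargo.* Here $H=RJ(t)\Omega+h(t)$, where $h$ is the angular momentum of the motion relative to the airframe. The signals $r$, $J=J^T$ and $h$ are independent and locally absolutely continuous, as for movable masses and internal wheels. They satisfy
$$N^{-1}I\le J\le NI,\quad \|\dot J\|\le N,\quad |h|\le B,\quad |\dot h|\le N(1+|\Omega|).\tag{5}$$
No bound is imposed on $\dot r$.

*Passive damped cargo.* There are functions $E,K\ge0$ with
$$|\dot r|^2\le cK,\quad |H|^2\le c(K+|\omega|^2),\quad c^{-1}(K+|\omega|^2)\le E\le c(1+K+|\omega|^2),\tag{6}$$
$$E(t_2)-E(t_1)\le\int_{t_1}^{t_2}\big(\omega^T\dot H-(F+d)^TR\dot r-\gamma K\big)dt.\tag{7}$$
Physically, $E$ is the energy in the CoM frame and $K$ is the kinetic energy relative to the airframe. The class includes confined systems of masses, springs and joints with bounded potential energy and any positive amount of viscous friction in every relative motion.

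### D. Control Objective

**Assumption 2.** The reference $x_d$ has bounded continuous derivatives of orders one to four, and $g-e_3^T\ddot x_d\ge a_0>0$. The heading $b_{1d}$ is a horizontal unit vector with two bounded continuous derivatives.

We want the true CoM to follow $x_d$, and we want to recover $m$ and $\rho(t)$, as far as this is possible.

## III. Control Design

The design parameters are a maximal memory $\overline T\in[1,\infty]$ and a number $\lambda\in(0,1)$. The memory at time $t\ge3$ is
$$T(t)=\min\{t-\sqrt t,\ \overline T\}.\tag{8}$$
The window $[t-T,t]$ therefore leaves every initial transient behind. For $t<3$ we put $T=T(3)$. The estimates $\hat\mu,\hat x,\hat v$ of $\mu,x_m,v_m$ are defined in Section III-C.

### A. Position Controller

Let $a=a_0/2$, and let $\operatorname{sat}_a$ clip each component to $[-a,a]$. We use the filters
$$\ddot m_c+2\dot m_c+m_c=1/\hat\mu,\qquad \ddot u+2\dot u+u=\nu,\tag{9}$$
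started at rest with $m_c=\overline m$ and $u=0$. The input $\nu$ is
$$\begin{aligned}\nu&=-\operatorname{sat}_a\big(\hat p_1+\operatorname{sat}_{a/4}(\hat p_2)\big),\\ \hat p_1&=\hat v-\dot x_d+2u+\dot u,\qquad \hat p_2=\hat x-x_d+3(\hat v-\dot x_d)+3u+\dot u.\end{aligned}\tag{10}$$
The commanded force and the thrust are
$$F_c=m_c(\ddot x_d-ge_3+u),\qquad f=|F_c|.\tag{11}$$
As in [2], the commanded attitude is $R_c=[b_{2c}\times b_{3c},b_{2c},b_{3c}]$, where $b_{3c}=-F_c/f$ and $b_{2c}$ is the unit vector along $b_{3c}\times b_{1d}$. The desired attitude $R_d$ is the same matrix with $u=0$. We write $\omega_c,\omega_d$ for their inertial angular velocities.

The filters have a nonnegative impulse response with integral one. Hence $m_c\in[\underline m,\overline m]$, $|u_i|\le a$, and
$$\underline m\,a\le-e_3^TF_c\le f\le f_1:=\overline m\big(\sup|\ddot x_d-ge_3|+\sqrt3\,a\big).\tag{12}$$
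Since $\dot u$ and $\ddot u$ are bounded, so are $\omega_c$ and $\dot\omega_c$, whatever the estimates do. Computing $\omega_c$ requires no derivative of a measurement.

### B. Attitude Controller

Let $(q_0,q)$ be a unit quaternion of $R_c^TR$. At each integer time we choose its sign so that $q_0\ge0$, and between integer times we keep it continuous. The moment is
$$M=-T^2\sigma,\qquad \sigma=\Omega-R^T\omega_c+2q.\tag{13}$$

### C. Inertial Parameter Estimation

For $t<3$ we use $\hat\mu=1/\overline m$ and $\hat\rho=\hat v=0$. For $t\ge3$ we use the data at times $s\in[t-T,t]$.

*a) Mass estimation:* With $\kappa(s)=\min\{t-s,\ s-t+T\}$, let
$$Y_m=\tfrac14gT^2-e_3^T\big(x_o(t)-2x_o(t-\tfrac T2)+x_o(t-T)\big),\qquad G_m=-\int_{t-T}^t\kappa\,e_3^TF\,ds.\tag{14}$$
The estimate $\hat\mu$ is the point of $[1/\overline m,1/\underline m]$ nearest to $Y_m/\max\{G_m,1\}$.

*b) Horizontal offset and velocity estimation:* Keeping $\hat\mu=\hat\mu(t)$ fixed over the window, let $y(s)$ solve
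$$\ddot y=ge_3+\hat\mu F,\qquad y(t-T)=x_o(t-T),\qquad y(t)=x_o(t).\tag{15}$$
This is a candidate path for the CoM. Its moment residual is converted to a horizontal length by
$$n(s)=\frac{\hat\mu}{g}\big(RM-(y-x_o)\times F\big)\times e_3.\tag{16}$$
Let $\bar n_1$ and $\bar n_2$ be the means of $n$ over $[t-\lambda T,t]$ and $[t-T,t-\lambda T]$. The affine function with these two means has value and slope at $t$ equal to
$$\mathcal Ln=\bar n_1+\lambda(\bar n_1-\bar n_2),\qquad \mathcal Dn=2(\bar n_1-\bar n_2)/T.\tag{17}$$
We set
$$\hat\rho=\mathcal Ln,\qquad \hat v=\dot y(t)+\mathcal Dn,\qquad \hat x=Px_o+\hat\rho+\hat ze_3.\tag{18}$$

*c) Altitude estimation:* Starting from $\hat z(0)=e_3^Tx_o(0)$, let
$$\dot{\hat z}=e_3^T\hat v+(e_3^Tx_o-\hat z)/T.\tag{19}$$

## IV. Stability Analysis

Define $\tilde z=\hat z-e_3^Tx_m$, $e=x_m-x_d+\tilde ze_3$, $e_v=v_m-\dot x_d$, and
$$\begin{aligned}\Delta_1&=\dot{\tilde z}e_3,&\Delta_2&=\mu(F-F_c+d)+(\mu m_c-1)(\ddot x_d-ge_3+u),\\ \Delta_3&=\hat v-v_m,&\Delta_4&=\hat\rho-P\rho.\end{aligned}$$
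By (2) and (11),
$$\dot e=e_v+\Delta_1,\qquad \dot e_v=u+\Delta_2.\tag{20}$$
Let $p_1=e_v+2u+\dot u$ and $p_2=e+3e_v+3u+\dot u$. Then
$$\begin{aligned}\dot p_1&=\nu+\Delta_2,&\hat p_1&=p_1+\Delta_3,\\ \dot p_2&=p_1+\nu+\Delta_1+3\Delta_2,&\hat p_2&=p_2+\Delta_4+3\Delta_3.\end{aligned}\tag{21}$$

Below, $C$ and the constants in $O(\cdot)$ depend only on $\lambda$ and the constants in the assumptions. *Eventually* means for all $t\ge t_0$, where $t_0$ may also depend on $\overline T$, $\delta$ and a bound on the initial values of $S$, $x_m-x_d$ and $v_m$, but not otherwise on the flight.

We first analyze the estimator. This step uses no feedback law and no cargo dynamics.

**Lemma 1.** *Suppose that on the window $|r|\le L$, $|F|\le f_1$, $-e_3^TF\ge f_0>0$ and $|H|\le\overline H$. Suppose also that $f_0T^2\ge4$, $T\ge1$ and $\delta T^2\le1$. Then*
$$|\hat\mu-\mu|\le C/T^2,\qquad |\Delta_3|\le C/T.\tag{22}$$
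*If in addition $|v_m|\le V$ on the window, then*
$$|\Delta_4|\le\frac{2\overline H}{\lambda(1-\lambda)mgT}+\frac{\lambda\delta T^2}{6m}+C\Big(\frac VT+\frac1{T^2}\Big),\qquad |P\Delta_3|\le C\Big(\frac{1+V}{T^2}+\delta T\Big).\tag{23}$$
*Here $C$ may depend on $f_0$, $f_1$ and an upper bound for $\overline H$, but not on $V$.*

*Proof. Mass:* The second difference of $x_m$ in the pattern of (14) equals $\int\kappa\ddot x_m\,ds$, and $\int\kappa\,ds=T^2/4$. So (2) gives
$$|Y_m-\mu G_m|\le4L+\mu\delta T^2/4.$$
Since $G_m\ge f_0T^2/4\ge1$, we get $\tilde\mu:=\mu-\hat\mu=O(T^{-2})$.

*Velocity:* The path error $\xi=x_m-y$ equals $\rho$ at both ends of the window, and $\ddot\xi=\tilde\mu F+\mu d=O(T^{-2})$. Hence $\xi=O(1)$ and $\dot\xi=O(1/T)$ on the window. By (3),
$$n=\frac{\hat\mu}{g}\big(\dot H+\xi\times F-w\big)\times e_3.\tag{24}$$
Both means of $n$ are therefore $O(1)$, and $\Delta_3=\mathcal Dn-\dot\xi(t)=O(1/T)$.

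*Offset:* Substituting $F=-mge_3+m\dot v_m-d$ gives
$$\xi\times F=mg\,e_3\times\xi+\tfrac{d}{ds}(m\xi\times v_m)-m\dot\xi\times v_m-\xi\times d.$$
We have $(e_3\times\xi)\times e_3=P\xi$ and $m\hat\mu=1+O(T^{-2})$. Thus (24) becomes
$$n=P\xi+\dot A+O(V/T+T^{-2}),\qquad A=\frac{\hat\mu}{g}(H+m\xi\times v_m)\times e_3,$$
where $|A|\le\overline H/(mg)+C(V+T^{-2})$.

Next let $\zeta(s)=P\xi(s)-m\tilde\mu P(x_m(s)-x_m(t))$. By (2), $\ddot\zeta=\hat\mu Pd$. Moreover,
$$\zeta(t)=P\rho(t),\qquad \dot\zeta(t)=P\dot\xi(t)+O(V/T^2),\qquad \zeta-P\xi=O(V/T).$$
Consequently,
$$n=\zeta+\dot A+O(V/T+T^{-2}).\tag{25}$$

The operators (17) satisfy
$$|\mathcal L\dot A|\le\frac{2\sup|A|}{\lambda(1-\lambda)T},\qquad |\mathcal L\zeta-\zeta(t)|\le\frac{\lambda T^2}{6}\sup|\ddot\zeta|.$$
The first bound follows by adding the absolute values of the coefficients of $A(t)$, $A(t-\lambda T)$ and $A(t-T)$. For the second, $\mathcal L\zeta$ is the derivative at $t$ of the quadratic that interpolates a primitive of $\zeta$ at these three points. Its error is $\lambda T\cdot T$ times a third divided difference of the primitive, which is at most $\sup|\ddot\zeta|/6$.

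Similarly, $|\mathcal D\dot A|\le C\sup|A|/T^2$, and subtracting the tangent line at $t$ gives $|\mathcal D\zeta-\dot\zeta(t)|\le2T\sup|\ddot\zeta|$. Applying $\mathcal L$ and $\mathcal D$ to (25) proves (23). ∎

**Theorem 1.** *Let Assumptions 1 and 2 hold, and put $\varepsilon=1/T+\delta T^2$. There are $C,\varepsilon_0>0$ with the following property. Suppose that either*

*(a) $\delta=0$ and $\overline T=\infty$, or*

*(b) $\overline T<\infty$ and $1/\overline T+\delta\overline T^2\le\varepsilon_0$.*

*Then every flight under (8)–(19), from any initial state, eventually satisfies*
$$|P(x_m-x_d)|+|v_m-\dot x_d|+\|R-R_d\|+|\hat\rho-P\rho|\le C\varepsilon,\tag{26}$$
$$|\hat\mu-\mu|\le C/T^2,\qquad |e_3^T(x_m-x_d)|\le C,\qquad S\le C.$$
*The thrust obeys (12) at all times. For driven cargo, $|M|\le C$ eventually.*

In case (a), $\varepsilon\sim1/t$. In case (b), the choice $\overline T=\delta^{-1/3}$ gives $\varepsilon=2\delta^{1/3}$.

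*Proof.* Eventually $T$ is constant or equals $t-\sqrt t$. So if the input of an exponentially stable linear system is eventually $O(\varepsilon)$, $O(1/T)$ or $O(1/T^2)$, the same is true of its state. In both cases $\varepsilon\le\varepsilon_0$ eventually, and we decrease $\varepsilon_0$ as needed.

*Rotational dynamics:* Write $\omega=R\sigma+\omega_r$, where $\omega_r=\omega_c-2Rq$. The quaternion kinematics are
$$\dot q_0=-\tfrac12q^T(\sigma-2q),\qquad |\dot q|\le\tfrac12|\sigma-2q|.\tag{27}$$
Hence $|\omega_r|\le C$, and $|\dot\omega_r|\le C(1+|\sigma|)$ between integer times. Consider
$$W=S-\omega_r^TH+C_1,$$
where $C_1$ is chosen so that $S/2\le W\le2S+2C_1$. By (3) and (13),
$$\sigma^TR^T\dot H\le-T^2|\sigma|^2+C|\sigma|.\tag{28}$$
Also $|\dot\omega_r||H|\le\gamma S/2+C(1+|\sigma|^2)$. Between integer times, (4) therefore gives, as an inequality of measures,
$$\begin{aligned}dW&\le\big(\sigma^TR^T\dot H-\dot\omega_r^TH-\gamma S+C(1+|\sigma|^2)\big)dt\\&\le\big(-(T^2-C_2)|\sigma|^2-\tfrac\gamma4W+C\big)dt.\end{aligned}\tag{29}$$
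A sign reset changes $\omega_r$ by at most $4$, so it increases $W$ by at most $C\sqrt W$.

Since $|\sigma|^2\le C(1+W)$, the function $W$ grows at most exponentially. By (2), (3) and (12), the translational states and the estimates are also bounded on bounded intervals in terms of the initial data. In particular, there is no finite escape.

Once $T^2\ge2C_2$, (29) and Young's inequality give $W(k+1)\le e^{-\gamma/8}W(k)+C$ for integers $k$. Integrating (29) again, we obtain eventually
$$S\le C,\qquad \int_k^{k+1}T^2|\sigma|^2dt\le C.\tag{30}$$

Let $\psi=\arccos q_0$. By (27), $\dot\psi\le-\sin\psi+|\sigma|/2$ almost everywhere. We have $\psi(k)\le\pi/2$, and (30) makes $\int_k^{k+1}|\sigma|\,dt\le C/T\le\pi/2$. Thus $\psi\le3\pi/4$, and on this range $\sin\psi\ge\psi/4$. Resets do not increase $\psi$. It follows that eventually
$$\|R-R_c\|\le2\psi\le C/T,\tag{31}$$
and the sign of the quaternion no longer changes.

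*Estimation:* By (12), (30) and (31), the hypotheses of Lemma 1 eventually hold on the whole window, with $f_0=\underline m a/2$. Then (22), (9) and (31) give
$$m_c-m=O(T^{-2}),\qquad \Delta_2=O(1/T),\qquad \Delta_3=O(1/T).$$
By (19),
$$\dot{\tilde z}=e_3^T\Delta_3-(\tilde z+e_3^T\rho)/T.$$
Since $\int dt/T=\infty$, eventually $\tilde z=O(1)$ and $\Delta_1=O(1/T)$.

*Translational dynamics:* We argue componentwise in (21). Eventually $|\Delta_2|,|\Delta_3|\le a/8$. Whenever $|p_{1,i}|\ge5a/8$, it then decreases at rate at least $a/8$. So eventually $|p_{1,i}|\le5a/8$, and the outer saturation is inactive.

In particular $|v_m|\le C$, and (23) gives $\Delta_4=O(\varepsilon)$. Now
$$\dot p_2=-\operatorname{sat}_{a/4}(p_2+\Delta_4+3\Delta_3)+\Delta_1+3\Delta_2-\Delta_3.$$
Eventually the perturbations inside and outside the saturation are each at most $a/32$. Then $|p_{2,i}|$ decreases to $3a/32$, and the inner saturation becomes inactive too. From that time on, (9) and (10) read
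$$\ddot u+4\dot u+6u+4e_v+e=-\Delta_4-4\Delta_3.\tag{32}$$
The linear system (20), (32) has all its eigenvalues at $-1$. Hence $e,e_v,u,\dot u,\ddot u$ are eventually $O(\varepsilon)$. Since $x_m-x_d=e-\tilde ze_3$ and $\|R_c-R_d\|\le C|u|$, the stated bounds follow.

*Driven cargo:* By (30), $\Omega$ is bounded. So (3) and (5) give $J\dot\sigma=-T^2\sigma+O(1)$, and $\varsigma=(\sigma^TJ\sigma)^{1/2}$ satisfies $\dot\varsigma\le-T^2\varsigma/N+C$. Eventually, therefore,
$$|\sigma|\le C/T^2,\qquad \psi\le C/T^2,\qquad |\Delta_2|\le C/T^2.\tag{33}$$
The first of these bounds gives $|M|\le C$. ∎

## V. Limits of Accuracy

Fix $m$, $L,B>0$, $N\ge1$ and a thrust limit $\overline f\ge f_1$. In this section a *controller* is any deterministic causal map from the measurements to $(f,M)$ with $0\le f\le\overline f$. It may know $m,L,B,N$ and $\delta$, and it may probe the vehicle.

Its *nominal flight* is the one it produces with $r=h=d=w=0$ and $J=I$, from rest at $x_o=0$, $R=I$. We call it *admissible* if this flight exists for all time and $\limsup|x_o|<1$.

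For hover at $x_d=0$, $b_{1d}=e_1$, let $\mathcal E_\delta(t)$ be the supremum of $|Px_m(t)|$ over all closed-loop flights on $[0,t]$ with driven cargo (5), disturbance level $\delta$, and $|x_m(0)|,|v_m(0)|,|\Omega(0)|\le1$.

**Theorem 2.**

*(i) Every admissible controller satisfies*
$$\liminf_{t\to\infty}t\,\mathcal E_0(t)\ge\frac{8B}{mg}.$$
*The controller of Section III with $\lambda=1/2$ and $\overline T=\infty$ is admissible, and for it $t\,\mathcal E_0(t)\to8B/(mg)$.*

*(ii) As $\delta\to0$, the infimum over admissible controllers satisfies*
$$\inf\ \limsup_{t\to\infty}\mathcal E_\delta(t)=(1+o(1))\,\frac{3^{5/3}}{2}\Big(\frac{B}{mg}\Big)^{2/3}\Big(\frac\delta m\Big)^{1/3}.\tag{34}$$
*This is attained by the controller of Section III with $\lambda=1/3$ and $\overline T=(81B/(g\delta))^{1/3}$.*

*(iii) For any reference, let the nominal flight of a controller exist for all time and satisfy $|Pv_o|\le V$, with $V>0$. Then there are two undisturbed flights with driven cargo and identical measurements whose CoM altitudes differ at all times by $2\min\{L,\ B/(mV),\ N/\overline f\}$.*

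*Proof. Upper bounds:* Here $o(1)$ refers to $t\to\infty$ in (i), and to $\delta\to0$ with $t$ sufficiently large in (ii). By Theorem 1, $V=o(1)$ on the window. At hover $|\omega_c|\le C|\dot u|$, so (33) gives $\Omega=o(1)$ and $\overline H\le B+o(1)$. Since $\delta T^3$ is bounded, (23) yields $P\Delta_3=O(T^{-2})$ and
$$|\Delta_4|\le(1+o(1))\Big(\frac{2B}{\lambda(1-\lambda)mgT}+\frac{\lambda\delta T^2}{6m}\Big).\tag{35}$$

In the horizontal part of (20), (32) we have $P\Delta_1=0$. The inputs $P\Delta_2$ and $P\Delta_3$ contribute $O(T^{-2})$. The impulse response from $-\Delta_4$ to $Px_m$ is $t^3e^{-t}/6$, which is nonnegative and has integral one. Hence $|Px_m|$ also obeys (35), uniformly over the flights considered. The stated choices of $\lambda$ and $\overline T$ give the two constants.

On the nominal flight, $\hat\mu=\mu$ and $\xi=0$ eventually. Then $e_3^T\Delta_3=0$ and $\tilde z\to0$, so the controller is admissible.

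*Indistinguishable flights:* Take the nominal flight of any controller. Suppose that $\rho,h,w$ satisfy
$$\dot h=-\rho\times F+w.\tag{36}$$
Keep $x_o,R,f,M$ unchanged, and put $x_m=x_o+\rho$, $H=R\Omega+h$ and $d=m\ddot\rho$. Then (2) and (3) hold. The measurements are unchanged, so this is a closed-loop flight of the same controller. The same is true with $-\rho,-h,-w$. In one of these two flights, $|Px_m(t)|\ge|P\rho(t)|$.

For (iii), take $\rho=\alpha e_3$, $h=-m\alpha e_3\times v_o$ and $w=0$. Then (36) holds, $|h|\le m\alpha V$ and $|\dot h|\le\alpha\overline f$. The stated minimum is an allowed value of $\alpha$.

For (i) and (ii), let $A(s)$ be horizontal and put
$$\rho=\dot A,\qquad h=-mg\,e_3\times A-m\dot A\times v_o+m\ddot A\times x_o,\qquad w=m\dddot A\times x_o.\tag{37}$$
Since $F=m\dot v_o-mge_3$ on the nominal flight, (36) holds. For an admissible controller, there is a time $t_1$ after which $|x_o|\le1$. Taylor's formula on unit intervals then gives $|v_o|\le2+(g+\overline f/m)/2$ after $t_1$. Fix $\eta\in(0,1)$ and let $A_0=(1-\eta)B/(mg)$.

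*Lower bound in (i):* On $[0,t]$ take
$$A(s)=A_0\big(2(2s/t-1)^2-1\big)e_1.$$
Then $|A|\le A_0$ and $d=w=0$, while $\dot A$ and $\ddot A$ tend to zero uniformly as $t\to\infty$. The nominal $x_o$ and $v_o$ are bounded. So for large $t$, (37) satisfies (5), $|\rho|\le L$ and the initial bounds. We obtain $\mathcal E_0(t)\ge|\dot A(t)|=8A_0/t$. Now let $\eta\to0$.

*Lower bound in (ii):* Let $Q(x)=4x^3-3x$ on $[-\frac12,1]$. Extend $Q$ to $(-\infty,1]$ by successive even reflections at $-\frac12,-\frac32,\dots$. Since $Q'(\pm\frac12)=0$, the extension is $C^2$. It satisfies $|Q|\le1$, $|Q'''|=24$ almost everywhere, and $Q'(1)=9$. Take
$$A(s)=A_0\,\chi(s)\,Q\big(1-(t-s)/\tau\big)e_1,\qquad \tau=\big(24B/(g\delta)\big)^{1/3}.$$
Here $\chi$ vanishes before $t_1$ and rises smoothly to one over a fixed long interval, and $t$ lies beyond that interval. Without $\chi$ we would have $m|\dddot A|=(1-\eta)\delta$. So if $\chi$ rises slowly enough,
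$$m|\dddot A|\le\delta,\qquad \dot A=O(\delta^{1/3}),\qquad \ddot A=O(\delta^{2/3}).$$
Hence $|d|,|w|\le\delta$. If $\delta$ is below a threshold that does not depend on the controller, (37) also satisfies (5) and $|\rho|\le L$. Thus $\mathcal E_\delta(t)\ge9A_0/\tau$ for all large $t$. This is $1-\eta$ times the leading term of (34). ∎

**Remark 1.** For the mass $m=3.746$ kg used in [1] and $B=0.05$ kg m²/s, the leading term in (i) is about $(11\text{ mm}\cdot\text{s})/t$. With $\delta=0.01$, the leading term in (ii) is about $5$ mm. These are values of asymptotic formulas, not simulation results.

## VI. Passive Cargo

### A. Learning the Altitude at Hover

The obstruction in Theorem 2(iii) relies on cargo that can keep moving relative to the airframe. Damping limits such motion, and a slow tilt can then reveal the vertical offset.

To hover at the origin, let $b_{1d}=e_1$ and command the vanishing spiral
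$$x_d(t)=(1+t)^{-1/9}[\cos\varphi,\ \sin\varphi,\ 0]^T,\qquad \varphi=\tfrac98(1+t)^{8/9}.\tag{38}$$
With $b=\omega_d\times e_3$ and $\beta=0.95$, replace (19) by
$$\dot{\hat z}=e_3^T\hat v+(1+t)^{-\beta}\operatorname{sat}_1\!\Big(\frac{b^T\big(\hat v-v_o-\omega_d\times(\hat x-x_o)\big)}{|b|^2}\Big).\tag{39}$$
The last term is zero when $b=0$.

**Theorem 3.** *Let $\delta=0$, $\overline T=\infty$ and $m\in[\underline m,\overline m]$, and use (38), (39). For every passive damped cargo and every initial state,*
$$x_m\to0,\qquad v_m\to0,\qquad R\to I,\qquad R^T(\hat x-x_o)-r(t)\to0.$$
*Moreover, $\int_t^{2t}K\,ds\le C$ for all large $t$.*

*Proof. Tracking:* The proof of Theorem 1 used (19) only to bound $\tilde z$ and $\Delta_1$. Now $\Delta_1=O(t^{-\beta})$ directly from (39) and (22). So (30) and (31) hold, $\Delta_3,\Delta_4=O(1/t)$, and $e,e_v,u,\dot u,\ddot u=O(t^{-\beta})$. It remains to bound $K$ and to show that $\tilde z\to0$.

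For $1\le j\le4$, $|x_d^{(j)}|\sim t^{-(j+1)/9}$. Since $\ddot x_d$ is horizontal, for large $t$ we have
$$C^{-1}t^{-4/9}\le|b|\le|\omega_d|\le Ct^{-4/9},\qquad |f-mg|\le Ct^{-2/3}.$$
Using (27) and (31), we also have
$$|\omega-\omega_d|\le|\sigma|+Ct^{-\beta},\qquad |\dot\omega_r|\le C(t^{-5/9}+|\sigma|).\tag{40}$$

*Dissipation:* By (6), $|H|\le C(\sqrt K+t^{-4/9}+|\sigma|)$. Young's inequality gives
$$|\dot\omega_r||H|+|f-mg||\dot r|\le\tfrac\gamma2K+C\big(t^{-1}+t|\sigma|^2\big).$$
Note that $-F^TR\dot r=f\dot r_3$, and that $T\sim t$. Combining (7) with (28), we obtain for large $t$
$$d\big(E-\omega_r^TH-mg\,r_3\big)\le\big(-\tfrac\gamma2K+C/t\big)dt.$$
The function on the left is bounded. Hence $\int_t^{2t}K\,ds\le C$.

*Altitude:* By (1), $v_m-v_o=\omega\times\rho+R\dot r$. Also $\hat x-x_o=\rho+\Delta_4+\tilde ze_3$. The argument of the saturation in (39) is therefore $-\tilde z+\zeta$, where
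$$|\zeta|\le Ct^{4/9}\big(t^{-1}+|\omega-\omega_d|+\sqrt K\big).$$
By (30), (40) and the bound on $K$, the square of the last factor has bounded integral over $[t,2t]$. The Cauchy–Schwarz inequality gives
$$\int_t^{2t}s^{-\beta}|\zeta|\,ds\le Ct^{17/18-\beta}.$$
Since $\beta>17/18$, summing over dyadic intervals shows that $t^{-\beta}|\zeta|$ is integrable at infinity. From (39),
$$\tfrac d{dt}|\tilde z|\le-(1+t)^{-\beta}\min\{|\tilde z|,1\}+C/t+(1+t)^{-\beta}|\zeta|.$$
Fix $\eta\in(0,1)$. Since $\beta<1$, the first two terms sum to at most $-\frac\eta2(1+t)^{-\beta}$ when $t$ is large and $|\tilde z|\ge\eta$. This rate is not integrable, so $|\tilde z|$ falls below $\eta$ at arbitrarily late times. Afterwards it exceeds $\eta$ by at most a tail of a convergent integral. Thus $\tilde z\to0$. ∎

### B. Instability Under Time-Invariant Feedback

The controller of Theorem 3 varies with time and converges slowly. We now show that conventional exponential stabilization cannot be safe for all such cargo.

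Consider a rigid vehicle with mass $m$, inertia $J>0$ and $r=0$. Move a point mass $m_s$ from $O$ onto a rail fixed to the airframe, so that its position is
$$x_s=x_o+R(\ell e_3+se_1).$$
A spring and damper exert the force $-m_s(\alpha^2s+\eta\dot s)$ along the rail. With end stops, this is a passive damped cargo. Every hover equilibrium of the rigid closed loop remains an equilibrium with $s=0$.

**Theorem 4.** *Let a finite-dimensional, time-invariant, $C^1$ dynamic feedback of $(x_o,v_o,R,\Omega)$ make a hover equilibrium of the rigid vehicle locally exponentially stable. For every $\ell_0>0$ there are $\ell\in\{-\ell_0,\ell_0\}$ and $\alpha>0$ with the following property. For every sufficiently small $m_s>0$, and then every sufficiently small $\eta>0$, the equilibrium is unstable.*

*Proof. Rigid closed loop:* We may take $R=I$ at the equilibrium. The linearized closed loop is Hurwitz [22, Sec. 4.7]. Write $R\approx I+\widehat\vartheta$. Let $G_F(p)$ and $G_M(p)$ be the transfer functions to the pitch $\vartheta_2$ from an external force along $e_1$ at $O$ and from an external moment along $e_2$.

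Without an external force, the linearized dynamics contain $e_1^T\dot v_o=-g\vartheta_2$. A constant moment therefore produces no steady pitch, so $G_M(0)=0$. Also $G_M(p)\sim(J^{-1})_{22}/p^2$ as $p\to\infty$. Cauchy's theorem for $G_M(p)/p$ in the right half-plane gives
$$\int_0^\infty\frac{\operatorname{Im}G_M(j\alpha)}{\alpha}\,d\alpha=0.$$
The integrand is not identically zero. Otherwise $G_M(p)=G_M(-p)$ would have no poles and would vanish. We can thus fix $\alpha>0$ with $\operatorname{Im}G_M(j\alpha)>0$.

*Coupling:* The airframe obeys the rigid equations with the additional force and body moment
$$-m_s(\ddot x_s-\ddot x_o),\qquad m_s(\ell e_3+se_1)\times R^T(ge_3-\ddot x_s).$$
After linearization, the terms that contain $s$ are $-m_s\ddot s\,e_1$ and $-m_s(gs+\ell\ddot s)e_2$. The other terms perturb the rigid closed loop by $O(m_s)$. For exponential solutions with $p$ near $j\alpha$, we can therefore solve for the rigid variables:
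$$\vartheta_2=-m_s\big(p^2G_F(p)+(g+\ell p^2)G_M(p)+O(m_s)\big)s.\tag{41}$$
The remainder is analytic in $(p,m_s)$.

By (2), $\ddot x_s-ge_3=F/m+(1-m_s/m)(\ddot x_s-\ddot x_o)$. Projecting on the rail, which is orthogonal to $F$, and linearizing gives
$$(1-m_s/m)(\ddot s+\ell\ddot\vartheta_2)=-\alpha^2s-\eta\dot s.\tag{42}$$

*Unstable eigenvalue:* Set $\eta=0$ and substitute (41) in (42). At $m_s=0$ the root $p=j\alpha$ is simple. By the implicit function theorem, it continues to an eigenvalue with
$$\operatorname{Re}p=\frac{m_s\alpha}{2}\Big(\ell^2\alpha^2\operatorname{Im}G_M+\ell\operatorname{Im}\big(\alpha^2G_F-gG_M\big)\Big)\Big|_{j\alpha}+O(m_s^2).$$
Choose the sign of $\ell$ so that the second term in parentheses is nonnegative. The first is positive, so $\operatorname{Re}p>0$ for small $m_s$. This persists for small $\eta>0$, and Lyapunov's indirect method gives instability. ∎

## VII. Conclusion

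We studied a quadrotor whose CoM moves with an unmodeled cargo. Under an energy inequality and without disturbances, the horizontal position and the velocity of the true CoM can be tracked exactly in the limit, with no excitation condition. For driven cargo at hover, we found the optimal rate, the optimal sensitivity to small disturbances, and both leading constants. The CoM altitude is undetermined for driven cargo, but can be learned for passive damped cargo at hover.

The results assume exact measurements, instantaneous actuators, constant total mass and an unsaturated moment. Exact convergence uses an attitude gain that grows without bound, and Theorem 3 is qualitative. Undamped cargo is not covered in general. Removing these restrictions, finding the optimal constants away from hover, and testing the method in simulation and flight remain open.

## Appendix: Verification of Assumption 1

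*Driven cargo.* Let $S=1+\frac12\Omega^TJ\Omega$. Since $\omega^T(\omega\times RJ\Omega)=0$,
$$\dot S=\omega^T\dot H-\tfrac12\Omega^T\dot J\Omega-\omega^T\dot h.$$
By (5), the last two terms and $S$ itself are $O(1+|\omega|^2)$. This gives (4) with $\gamma=1$. The bound $|H|^2+|\omega|^2\le cS$ also follows from (5).

*Passive damped cargo.* We first explain (7). Uniform gravity does no net work in the CoM frame, and in that frame $O$ has velocity $-\dot\rho=-\omega\times\rho-R\dot r$. Let the disturbances act on the airframe. By (3), the external power is then $\omega^T\dot H-(F+d)^TR\dot r$. Viscous friction removes at least $\gamma K$, and impacts can only remove more.

Now take $S=E$. By (6), $|H|^2+|\omega|^2\le CE$ and
$$|(F+d)^TR\dot r|\le\tfrac\gamma2K+C(1+f^2),\qquad -K\le-E/c+1+|\omega|^2.$$
Substituting these in (7) gives (4), with new constants.
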